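# OAQ: Open-Cluster Anytime-Valid Quantile Inference Without Waiting for Users to Finish

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**Motivation.** The CAQ procedure of Lu and Oh [1] monitors a quantile treatment effect (QTE) when each user contributes many correlated events. It admits a user only after that user's observation window has closed. With a one-week window, a latency regression stays invisible for a week, however many requests are logged. We ask whether this wait is necessary. Counting *open* users, whose events are still arriving, meets three obstacles:

1. **Increments are dependent**, because a new event is correlated with its user's earlier events.
2. **The user count no longer measures information.** CAQ run unchanged on all events can miss its target with probability one (Proposition 5).
3. **Supermartingales are too weak.** One that is updated event by event extracts only a bounded amount of information per user (Theorem 4).

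**Contribution.** We show that no wait is needed when events within a user are positively dependent. A betting wealth that *adds* scores within users and *multiplies* across users obeys Ville's inequality under any interleaving of events, although it is not a supermartingale. This gives **OAQ**, a finite-sample confidence sequence (CS) for a quantile and for the QTE. It requires no window, density, correlation parameter or bound on cluster size. Its large-sample width at the 95% level can be kept within 0.5% of the Gaussian mixture width at the true cluster-robust variance. We also show that CAQ's own formula is asymptotically valid for open users once its clock is changed, even when heavy users have atypical latencies.

To our knowledge, these are the first such guarantees that hold while most users, or all of them, are unfinished. Howard and Ramdas [2] treat i.i.d. events. The cluster-robust sequences of [1] and Lindon [3] update only on completed clusters. Lindon and Kallus [4] treat delayed outcomes from a design-based viewpoint. Kurennoy et al. [5] allow repeat users, with an asymptotic guarantee for a constant boundary and a fixed horizon. Their sufficient condition makes the future contribution of users already seen negligible. The loss of independent increments is familiar from longitudinal trials [6], where boundaries for finitely many looks can be computed from an estimated joint covariance [7].

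For completed users, our wealth is the betting product of Waudby-Smith and Ramdas [8]. Our stopping argument follows Newman and Wright's maximal inequality for demimartingales [9], a method that Ming et al. [10] recently used to combine e-values. The new step is that it applies to a product of unfinished user totals. The asymptotic result rests on a Gaussian comparison of Royen [11].

## 2. Setup and Method

**Setup.** User $i$ belongs to arm $a\in\{c,t\}$ and produces events $X_{i1},X_{i2},\dots$. By time $s$ we have seen $N_i(s)$ of them, of which $S_i(s,x)$ are at most $x$. Arm $a$ has $n_a$ events in all, pooled empirical quantile function $\hat Q_a$, and estimate $\hat\theta_a=\hat Q_a(p)$. The targets are the $p$-quantiles $Q_a$ and $\Delta=Q_t-Q_c$, and $\hat\Delta=\hat\theta_t-\hat\theta_c$. Write

$$b_\alpha(\tau)=\sqrt{2(1+1/\tau)\log\big(\sqrt{1+\tau}/\alpha\big)}$$

for Robbins' mixture boundary [12]. CAQ takes $\tau$ proportional to the number of completed users.

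A sequence is *associated* if any two bounded nondecreasing functions of finitely many of its terms have nonnegative covariance [13].

*Assumption A (finite samples).* The schedule, meaning who sends an event when, is fixed or independent of the event values. Users are independent. Every event in arm $a$ satisfies $\mathbb P(X_{ij}<Q_a)\le p\le\mathbb P(X_{ij}\le Q_a)$. For each user, each of the sequences $(\mathbf 1\{X_{ij}>Q_a\})_j$ and $(\mathbf 1\{X_{ij}\ge Q_a\})_j$ is associated.

Association holds whenever events are conditionally i.i.d. given a user effect of any kind. The indicators are then distributed as $\mathbf 1\{U_j\le\vartheta\}$, which are monotone functions of independent variables. This covers both simulation models of [1]. Association also holds for Gaussian sequences with nonnegative correlations [14], which allows serial dependence.

**One-arm.** For a candidate value $x$, the scores $\xi^+_{ij}(x)=p-\mathbf 1\{X_{ij}\le x\}$ and $\xi^-_{ij}(x)=\mathbf 1\{X_{ij}<x\}-p$ give evidence that the quantile lies above or below $x$. For a bet $\lambda>0$, define the wealth

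$$W_a^\pm(\lambda,x)=\prod_{i\in a}\Big(1+\lambda\sum_{j\le\min(N_i(s),\,1/\lambda)}\xi_{ij}^\pm(x)\Big).$$

The cap $1/\lambda$ keeps each factor nonnegative. Thus $W_a^+$ is nonincreasing in $x$ and $W_a^-$ is nondecreasing.

**Two-arm.** We bet on the arms in opposite directions. A small share $\eta$ of the error budget confines the two quantiles, as in Berger and Boos [15]. Below, $Z$ is standard normal and $\alpha'=(1-\eta)\alpha$.

> **Algorithm 1: finite-sample CS (OAQ).**
> Input: $p$, $\alpha$, priors $\Pi_a$ on bets, weights $w_a>0$, and $\eta\in(0,1)$. At each look:
> 1. Report $\mathcal C_a(\alpha)=\{x:\max_\pm\int W_a^\pm(\lambda,x)\,\Pi_a(d\lambda)<2/\alpha\}$ for $Q_a$.
> 2. Compute $M^\pm(x,y)=\mathbb E_Z\big[W_c^\mp(w_c|Z|,x)\,W_t^\pm(w_t|Z|,y)\big]$.
> 3. Report $\mathcal C_\Delta=\{y-x:\ x\in\mathcal C_c(\eta\alpha/2),\ y\in\mathcal C_t(\eta\alpha/2),\ \max_\pm M^\pm(x,y)<2/\alpha'\}$ for $\Delta$.

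> **Algorithm 2: CAQ in the variance clock.**
> Input: $p$, $\alpha$, a first look $s_0$, and $\tau_0>0$. At each look $s$:
> 1. Compute $\hat\sigma_a=n_a^{-1}\big[\sum_{i\in a}\{S_i(s,\hat\theta_a)-pN_i(s)\}^2\big]^{1/2}$.
> 2. Define $h_a(z)=\tfrac12\{\hat Q_a(p+z\hat\sigma_a)-\hat Q_a(p-z\hat\sigma_a)\}$ and $h(z)=\sqrt{h_c(z)^2+h_t(z)^2}$.
> 3. Set $\hat v(s)=(n_c+n_t)^2h(1)^2$ and $\hat\tau=\tau_0\,\hat v(s)/\hat v(s_0)$.
> 4. Report $\hat\Delta\pm h(b_\alpha(\hat\tau))$, or $\mathbb R$ if this is undefined.

If only completed users are counted, $\hat v$ is asymptotically proportional to their number, and Algorithm 2 reduces to CAQ.

*Assumption B (large samples).* Arm $a$ has an eventual audience of $K_a$ i.i.d. users, with $m=K_c+K_t\to\infty$ and $K_a/m\to\pi_a\in(0,1)$. Entry times are part of a user's data. Each user satisfies $\mathbb E N(\infty)^2<\infty$ and

$$\mathbb E S(s,x)=\mu_a\,g(s)\,F_a(x),$$

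where $\mu_a>0$ and the traffic profile $g$ is shared by the arms. The CDF $F_a$ has $F_a(Q_a)=p$ and derivative $f_a>0$ at $Q_a$. Put $D_a(s)=S(s,Q_a)-pN(s)$ and $V_a(s)=\mathbb E D_a(s)^2$. The looks form any fixed set of times starting at $s_0$, possibly a continuum, on which $g$ and $V_a$ are bounded away from zero.

The standard errors and the variance clock are

$$\mathrm{SE}_a=\frac{\sqrt{V_a(s)/K_a}}{\mu_ag(s)f_a},\qquad \mathrm{SE}^2=\mathrm{SE}_c^2+\mathrm{SE}_t^2,\qquad v(s)=\sum_a\frac{V_a(s)}{\pi_a\mu_a^2f_a^2}.$$

## 3. Results

**Results (Finite samples).** The main inequality is not specific to quantiles.

**Theorem 1.** *Let $(\xi_{ij})_{j\ge1}$, $i=1,2,\dots$, be independent sequences in $[-1,1]$, each associated, with $\mathbb E\xi_{ij}\le0$. Reveal the scores one at a time in any fixed order that respects each user's order. Let $N_i(k)$ count user $i$'s scores among the first $k$. For any probability law $\Pi$ on arrays $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}\le1$ for all $i$, put*

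$$M_k=\int\prod_i\Big(1+\sum_{j\le N_i(k)}\lambda_{ij}\xi_{ij}\Big)\,d\Pi .$$

*Then $\mathbb P(\exists k:M_k\ge1/\alpha)\le\alpha$. Consequently, under Assumption A, each of $\mathcal C_a(\alpha)$ and $\mathcal C_\Delta$ contains its target at all times with probability at least $1-\alpha$.*

The wealth is not even an e-process. Take one user with $\xi_1=\xi_2=\pm\frac12$, each sign equally likely, and bets of $\frac12$. Stopping after a loss and continuing after a win gives expected wealth $9/8$. Theorem 1 holds because stopping at a threshold does the opposite: it continues only after relatively poor results.

**Results (Large samples).** Asymptotically, a covariance condition suffices.

**Theorem 2.** *Suppose Assumption B holds and, in each arm,*

$$\mathbb E\big[D_a(r)\{D_a(s)-D_a(r)\}\big]\ge0\quad\text{for all looks } r\le s. \tag{P}$$

*Then the probability that Algorithm 2 misses $\Delta$ at some look has limit superior at most $\alpha$.*

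Condition (P) allows informative cluster sizes. Let each user have an activity rate $\Lambda$ and a latency CDF $\Gamma$, arbitrarily dependent on each other and on the arm, but independent of the entry time. Let events be Poisson at rate $\Lambda$ during a window of unit length, with values drawn independently from $\Gamma$. If $u(s)\in[0,1]$ is the elapsed part of the window, the left side of (P) equals

$$\mathbb E\big[u(r)\{u(s)-u(r)\}\big]\cdot\mathbb E\big[\Lambda^2\{\Gamma(Q_a)-p\}^2\big]\ge0 .$$

In this model $g=\mathbb Eu$ and $V_a=A_1\mathbb Eu+A_2\mathbb Eu^2$ for constants $A_1,A_2\ge0$. Hence $V_a/g^2\le(A_1+A_2)/\mathbb Eu$, compared with $(A_1+A_2)/\mathbb P(u=1)$ for completed users alone. An open user is therefore worth at least the elapsed fraction of a completed one.

Finite-sample validity costs almost nothing in width. Define

$$\gamma_\alpha^2=1+\frac{\log\Phi\big(\sqrt{2\log(1/\alpha)}\big)}{\log\alpha}.$$

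**Theorem 3.** *Suppose Assumption B holds, and let $\Pi_a$ be the law of $\kappa_a|Z|/\sqrt{K_a}$ with $\kappa_a>0$. For every $\gamma>\gamma_\alpha$, with probability tending to one, at all looks*

$$\mathcal C_a(\alpha)\subset\hat\theta_a\pm\gamma\,b_\alpha\big(\kappa_a^2V_a(s)\big)\,\mathrm{SE}_a .$$

*If also $w_aK_a/\sqrt m\to\kappa/(\mu_af_a)$ in probability for some $\kappa>0$, then for every $\gamma>\gamma_{\alpha'}$, in the same sense,*

$$\mathcal C_\Delta\subset\hat\Delta\pm\gamma\,b_{\alpha'}\big(\kappa^2v(s)\big)\,\mathrm{SE}.$$

At $\alpha=0.05$ we have $\gamma_\alpha<1.0013$. With $\eta=0.02$, we have $\gamma_{\alpha'}b_{\alpha'}(\tau)<1.005\,b_\alpha(\tau)$ for every $\tau$.

For a pure location shift, the weights $w_a\propto\sqrt m/K_a$ meet the condition. In general, hold out a growing number $o(m)$ of users and compute their statistics at the first look. Events per user times $\hat\sigma_a/h_a(1)$ then estimates $g(s_0)\mu_af_a$ consistently (Appendix B, Step 2). Theorem 1 applies to the other users conditionally on the held-out ones.

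**Results (Limits).** Consider one arm in which $K$ users each send one event per round. Let $\mathcal P_0$ contain all laws with i.i.d. users, events conditionally i.i.d. given a user effect, and $\mathbb P(X\le x_0)=p$. Under the alternative $\mathbb P_1$, all events are i.i.d. and continuous with $\mathbb P_1(X\le x_0)=p+\epsilon$, where $0<\epsilon\le(1-p)/2$. For $L$ rounds, put $J=\sqrt{K\min(L,K)}$, and let $C_p=1/(p\sqrt{1-p})$.

**Theorem 4.**

*(a) Let $U\ge0$, with $U_0=1$, be a supermartingale in the filtration of arriving events under every law in $\mathcal P_0$. However many rounds are observed,*
$$\mathbb P_1\big(\sup_kU_k\ge1/\alpha\big)\le\alpha+C_p\,\epsilon\sqrt K .$$

*(b) Suppose the prior has an atom of mass $\omega$ in $[1/(4J),1/(2J)]$. If $\epsilon J/\log(e/\omega)\to\infty$, Algorithm 1 excludes $x_0$ by round $L$ with $\mathbb P_1$-probability tending to one.*

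*(c) Every level-$\alpha$ test of $\mathcal P_0$ based on $L$ rounds has power at most $\alpha+C_p\,\epsilon J$.*

Thus OAQ attains the optimal detection rate $(KL)^{-1/2}+K^{-1}$, while event-level test supermartingales cannot improve on $K^{-1/2}$. The uniform prior on $\{2^{-r}:1\le r\le\log_2(4K)\}$ serves all $L$ at once, losing at most a factor of order $\log\log K$.

Finally, the user clock cannot be kept, and positive dependence cannot be dropped.

**Proposition 5.**

*(i) Fix $K\ge2$ users sending i.i.d. uniform events in rounds. The one-arm CAQ interval, computed from all events so far, misses $Q$ infinitely often with probability one, for any tuning.*

*(ii) There are models satisfying Assumption B, with standard normal events, in which the limiting miscoverage of both algorithms (tuned as in Theorem 3) is arbitrarily close to one.*

## 4. Discussion

For positively dependent events, users can be counted from their first request. One can use the betting wealth for a finite-sample guarantee, or keep CAQ and replace its user count by an estimated variance.

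The results have limits. Theorem 1 needs a noninformative schedule. Informative traffic is covered only by Theorem 2, whose limit is in audience size. Both need a quantile that is stable over time, since under a novelty effect open and completed users estimate different things. The wealth supports confidence sequences and sequential tests but should not be reported as a stopped e-value. We have not run simulations.

## Appendix A: Finite-sample derivation

This appendix proves Theorem 1.

*Step 1: isolate the new score.* Suppose the $k$th revealed score is $\xi_{ij}$. Only user $i$'s factor changes, so

$$M_k-M_{k-1}=\xi_{ij}A_k,\qquad A_k=\int\lambda_{ij}\prod_{l\ne i}\Big(1+\sum_{r\le N_l(k)}\lambda_{lr}\xi_{lr}\Big)d\Pi .$$

All factors lie in $[0,2]$. Hence $A_k$ is bounded and nonnegative, and it depends only on users other than $i$.

*Step 2: not having stopped is a decreasing event.* Every $M_r$ is nondecreasing in each score, because its factors are nonnegative and nondecreasing. Let $T=\inf\{r:M_r\ge1/\alpha\}$ and $I_k=\mathbf 1\{T\ge k\}$. Then $I_k$ is nonincreasing in each score.

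Condition on the $\sigma$-field $\mathcal G$ of all users other than $i$. By independence, user $i$'s scores keep their associated law. Therefore

$$\mathbb E[\xi_{ij}I_k\mid\mathcal G]\le\mathbb E[\xi_{ij}]\;\mathbb E[I_k\mid\mathcal G]\le0 .$$

Since $A_k\ge0$ is $\mathcal G$-measurable, $\mathbb E[I_k(M_k-M_{k-1})]\le0$.

*Step 3: stop.* Summing over $k\le n$ gives $\mathbb EM_{T\wedge n}\le M_0=1$. Markov's inequality yields $\mathbb P(T\le n)\le\alpha$, and we let $n\to\infty$.

*Step 4: apply to quantiles.* Condition on the schedule. By Assumption A, each of $(\xi^+_{ij}(Q_a))_j$ and $(\xi^-_{ij}(Q_a))_j$ has nonpositive means. Each is associated, since negating a whole sequence preserves association.

Take $\lambda_{ij}=\lambda\mathbf 1\{j\le1/\lambda\}$. Each of the two mixtures defining $\mathcal C_a(\alpha)$, evaluated at $Q_a$, ever reaches $2/\alpha$ with probability at most $\alpha/2$. For two arms, use $\lambda=w_a|Z|$ and opposite signs in the two arms. Each of $M^\pm(Q_c,Q_t)$ ever reaches $2/\alpha'$ with probability at most $\alpha'/2$. The total error of $\mathcal C_\Delta$ is at most $\eta\alpha+\alpha'=\alpha$. ∎

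## Appendix B: Large-sample derivation

Steps 1–4 prove Theorem 2, and Steps 5–6 prove Theorem 3. Only Step 4 uses (P). All $o_P$ terms are uniform over looks. We drop the arm index when working in one arm.

*Step 1: the empirical process.* Write $N^*=N(\infty)$. For a set $A$ of (time, value) pairs, let $N(A)$ count a user's events in $A$, and put $\nu(A)=\mathbb E[N^*N(A)]$. This is a finite measure, and $\mathbb EN(A)^2\le\nu(A)$.

Cut each axis into $O(\delta^{-2})$ points and open intervals, each interval having marginal $\nu$-mass at most $\delta^2$. This covers the functions $S(s,x)$ and $N(s)$ by $O(\delta^{-4})$ brackets of $L^2$ size $O(\delta)$. The class is therefore Donsker, and $\{D(s)^2\}$ is Glivenko–Cantelli [A, Theorems 19.4–19.5].

Since $F$ has no atom at $Q$, the number $N_\delta$ of a user's events within $\delta$ of $Q$ tends to zero in $L^2$ as $\delta\to0$. For $|x-Q|\le\delta$,

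$$|S(s,x)-S(s,Q)|\le N_\delta,\qquad \big|\{S(s,x)-pN(s)\}^2-D(s)^2\big|\le2N^*N_\delta .$$

Asymptotic equicontinuity and differentiability of $F$ at $Q$ now give, for each fixed $C$ and uniformly in $|x-Q|\le C/\sqrt K$,

$$\sum_i\{S_i(s,x)-pN_i(s)\}=\sum_iD_i(s)+K\mu g(s)f\,(x-Q)+o_P(\sqrt K), \tag{1}$$

$$\sum_i\{S_i(s,x)-pN_i(s)\}^2=KV(s)+o_P(K). \tag{2}$$

By uniformity, both also hold for left limits in $x$. Moreover, $n=K\mu g(s)+o_P(K)$ and $\sup_s|\sum_iD_i(s)|=O_P(\sqrt K)$. The finite second moment gives $\max_iN_i^*=o_P(\sqrt K)$.

*Step 2: order statistics.* We have $\hat Q(p+u)\le x$ exactly when the left side of (1) is at least $nu$. Inverting (1) gives, uniformly in $|u|\le C/\sqrt K$,

$$\hat Q(p+u)=Q+\frac uf-\frac{\sum_iD_i(s)}{K\mu g(s)f}+o_P(K^{-1/2}). \tag{3}$$

Taking $u=0$ shows that the right side of (1) equals

$$K\mu g(s)f\,(x-\hat\theta)+o_P(\sqrt K). \tag{4}$$

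By (2), $\hat\sigma_a=f_a\mathrm{SE}_a(1+o_P(1))$. By (3), $h_a(z)=z\,\mathrm{SE}_a+o_P(m^{-1/2})$ uniformly over bounded $z$.

*Step 3: the Gaussian limit.* Since $mg^2\mathrm{SE}^2\to v$, Step 2 gives $\hat\tau=\tau(s)+o_P(1)$, where $\tau(s)=\tau_0v(s)/v(s_0)$. These values lie in a compact interval $I\subset(0,\infty)$.

By (3) and the Donsker property, $\sqrt m\,g(s)(\hat\Delta-\Delta)$ converges weakly in the supremum norm to a tight centered Gaussian process $G$ with

$$\mathbb E\,G(r)G(s)=\sum_a\frac{\mathbb E\,D_a(r)D_a(s)}{\pi_a\mu_a^2f_a^2}.$$

By the portmanteau theorem, the limit superior of the miscoverage probability is at most $\mathbb P(Y\ge1)$, where

$$Y=\sup_s\frac{|G(s)|}{\sqrt{v(s)}\,b_\alpha(\tau(s))}.$$

*Step 4: compare with Brownian motion.* We use the following result [11, Theorem 4].

> Let $R_0$ and $R$ be nonsingular correlation matrices with $R\ge R_0$ entrywise. Suppose $R_0$ has positive entries and $R_0^{-1}$ has nonpositive off-diagonal entries. Then every box $\{z:|z_j|\le d_j\text{ for all }j\}$ is at least as probable under $\mathcal N(0,R)$ as under $\mathcal N(0,R_0)$.

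It extends to singular $R$ by applying it to $R_0+u(R-R_0)$ and letting $u\uparrow1$.

By (P), $\mathbb EG(r)G(s)\ge v(r)$ for $r\le s$, so $\mathbb E\{G(s)-G(r)\}^2\le v(s)-v(r)$. Hence $v$ is nondecreasing, and $G(r)=G(s)$ almost surely when $v(r)=v(s)$.

Take finitely many looks with distinct variances $v_1<\dots<v_k$. The correlations of $G$ at these looks are at least $\sqrt{v_i/v_j}$ for $i<j$. These are the correlations of a Brownian motion $B$ at times $v_1,\dots,v_k$. Its correlation matrix has a tridiagonal inverse with nonpositive off-diagonal entries, so Royen's theorem applies.

Exhausting a countable set of looks that is dense for $G$, and using Brownian scaling, we obtain for every $\zeta\in(0,1)$

$$\mathbb P(Y\ge1)\le\mathbb P(Y>\zeta)\le\mathbb P\Big(\max_{\tau\in I}\frac{|B(\tau)|}{\sqrt\tau\,b_\alpha(\tau)}>\zeta\Big).$$

As $\zeta\uparrow1$, the right side tends to the probability that the mean-one martingale $(1+\tau)^{-1/2}\exp\{B(\tau)^2/(2+2\tau)\}$ reaches $1/\alpha$ on $I$. This is at most $\alpha$ by Ville's inequality, which proves Theorem 2. ∎

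*Step 5: expand the wealth.* In one arm, put $z=(\hat\theta_a-x)/\mathrm{SE}_a$, $\tau=\kappa_a^2V_a(s)$ and $\lambda=\ell\kappa_a/\sqrt{K_a}$. Restrict $z$ and $\ell$ to bounded ranges. Then $\lambda\max_iN_i^*=o_P(1)$, so the cap is inactive with probability tending to one. Using $\log(1+y)=y-y^2/2+O(|y|^3)$ with (2) and (4) gives, uniformly,

$$\log W_a^\pm(\lambda,x)=\pm\ell z\sqrt\tau-\ell^2\tau/2+o_P(1). \tag{5}$$

Integrate over $\ell\le\ell_0$ against the half-normal density, discard the nonnegative remainder, and then take $\ell_0$ large. Uniformly over bounded $z$,

$$\int W_a^\pm\,d\Pi_a\ge2\Psi(\pm z,\tau)-o_P(1),\qquad \Psi(z,\tau)=\frac{\Phi\big(z\sqrt{\tau/(1+\tau)}\big)}{\sqrt{1+\tau}}\exp\frac{\tau z^2}{2(1+\tau)}. \tag{6}$$

*Step 6: invert.* Put $y_0^2=2\log(\sqrt{1+\tau}/\alpha)$, so that $y_0^2\ge2\log(1/\alpha)$. For $\gamma>\gamma_\alpha$,

$$\alpha\Psi\big(\gamma b_\alpha(\tau),\tau\big)=\Phi(\gamma y_0)\,e^{(\gamma^2-1)y_0^2/2}\ge\Phi\big(\sqrt{2\log(1/\alpha)}\big)\,\alpha^{-(\gamma^2-1)}>1 .$$

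The lower bound does not depend on $\tau$. So, with probability tending to one, $W_a^+$ excludes the point with $z=\gamma b_\alpha(\tau)$ and $W_a^-$ excludes the point with $z=-\gamma b_\alpha(\tau)$, at every look. Monotonicity in $x$ excludes everything beyond these points. This proves the one-arm claim.

Applied at level $\eta\alpha/2$, that claim confines the pairs $(x,y)$ in Algorithm 1 to within $O_P(m^{-1/2})$ of $(\hat\theta_c,\hat\theta_t)$. Expand $\log\{W_c^\mp(\ell w_c,x)W_t^\pm(\ell w_t,y)\}$ on this region. By (4), the linear term is

$$\pm\ell\kappa\sqrt m\,g(s)\{\hat\Delta-(y-x)\}+o_P(1).$$

By (2), the quadratic term is $-\ell^2\kappa^2v(s)/2+o_P(1)$. This is (5) with $z=\{\hat\Delta-(y-x)\}/\mathrm{SE}$ and $\tau=\kappa^2v(s)$. Hence (6) holds for $M^\pm$. Since $\Psi$ increases in $z$, the same calculation at level $\alpha'$ excludes all pairs with $|z|\ge\gamma b_{\alpha'}(\tau)$. This proves Theorem 3. ∎

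## Appendix C: Lower bounds and counterexamples

**Proof of Theorem 4.** Put $q=p+\epsilon$ and let $F_1$ be the event law under $\mathbb P_1$. Obtain $F_0$ by reweighting $F_1$ by $p/q$ on $(-\infty,x_0]$ and by $(1-p)/(1-q)$ elsewhere. Then

$$\mathrm{KL}(F_1\|F_0)\le\frac{\epsilon^2}{p(1-p)} .$$

We use two members of $\mathcal P_0$. Under $\mathbb P'$, all events are i.i.d. $F_0$. Under $\mathbb P''$, each user has event law $F_1$ with probability $p/q$, and $F_1(\cdot\mid X>x_0)$ otherwise.

*(a)* We splice these laws, using the fork-convexity idea of [B]. Under $\mathbb P^*$, each user draws from $F_0$ up to and including their first event at or below $x_0$, and from $F_1$ afterwards.

Until that event, the conditional law of the user's next event is the same as under $\mathbb P'$. Afterwards it is the same as under $\mathbb P''$, where such an event reveals the user's type. On every finite history, $\mathbb P^*$ is absolutely continuous with respect to both laws. So the one-step supermartingale inequality for $U$ holds $\mathbb P^*$-almost surely, and $\mathbb P^*(\sup_kU_k\ge1/\alpha)\le\alpha$.

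Under $\mathbb P_1$, each user's first phase has expected length $1/q$. By the chain rule, over any number of rounds,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P^*)\le\frac Kq\,\mathrm{KL}(F_1\|F_0)\le C_p^2K\epsilon^2 .$$

Pinsker's inequality gives (a).

*(b)* Look at round $L'=\min(L,K)$, and let $\lambda$ be the atom. Since $\lambda L'\le\frac12$, the cap is inactive. User $i$'s total score $\sum_j\xi^-_{ij}(x_0)$ equals $L'\epsilon+e_i$, where the $e_i$ are independent and centered with variance at most $L'/4$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$ gives

$$\log W^-(\lambda,x_0)\ge\lambda KL'\epsilon\,(1-2\lambda L'\epsilon)+\lambda\sum_ie_i-2\lambda^2\sum_ie_i^2 .$$

The first term is at least $\epsilon J/8$. The second has mean zero and variance at most $1/16$. The quantity $2\lambda^2\sum_ie_i^2$ has mean at most $1/8$. The logarithm of the mixture is therefore at least $\log\omega+\epsilon J/8-O_P(1)$, which tends to infinity.

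*(c)* Over $L$ rounds, Pinsker's inequality bounds the total variation distance from $\mathbb P_1$ to $\mathbb P'$ by $C_p\epsilon\sqrt{KL}$. The distance to $\mathbb P''$ is at most $1-(p/q)^K\le C_pK\epsilon$. Take the smaller bound. ∎

**Proof of Proposition 5.**

*(i)* CAQ's boundary factor is now a constant $b$. After $L$ rounds, let $\varsigma_L$ be the sample standard deviation of the counts $S_i(L,\hat\theta)$ across users. The lower endpoint of CAQ's interval exceeds $Q$ on the event

$$E_L=\Big\{\sum_i\{S_i(L,Q)-pL\}<-b\sqrt K\,\varsigma_L\Big\}.$$

By Donsker's theorem for each user,

$$S_i(L,\hat\theta)-L\hat\theta=S_i(L,Q)-pL+o_P(\sqrt L).$$

Hence $\mathbb P(E_L)\to\mathbb P\big(\sum_iZ_i<-b\sqrt K\,\mathrm{sd}(Z_1,\dots,Z_K)\big)>0$ for i.i.d. standard normal $Z_i$. So $E_L$ occurs infinitely often with positive probability. That event is invariant under finite permutations of the i.i.d. rounds, so its probability is one by the Hewitt–Savage law.

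*(ii)* Take $p=\frac12$. Each user sends $X_1,-X_1,\dots,X_L,-X_L$ at times $1,\dots,2L$, with the $X_l$ i.i.d. standard normal. Look at the odd times. Assumption B holds, and

$$D(2l-1)=\mathbf 1\{X_l\le0\}-\tfrac12 .$$

These variables are independent across looks, with variance $\frac14$. The clock is thus constant, and by (3) the $L$ standardized estimation errors converge to i.i.d. standard normals.

By Step 3 and Theorem 3, both algorithms report sets within $C$ standard errors of the estimate, where $C$ does not depend on $L$. The limiting miscoverage is at least $1-\{2\Phi(C)-1\}^L$, which tends to one as $L\to\infty$. ∎

## Appendix references

A. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.

B. Ramdas, Ruf, Larsson & Koolen (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. Int. J. Approx. Reason. 141, 83–109.
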